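# THE WORST-CASE RATE OF THE SIMPLEX-LIKE ALGORITHM FOR SEMI-DEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

We determine the worst-case speed of Lasserre's Simplex-like algorithm. Suppose that the program is bounded and strictly feasible, its cost matrix has nonnegative trace, and the two shift parameters are fixed. Then the error after $k$ iterations is $O(k^{-1/2})$, and one fixed program attains this order when ties are suitably broken. The same worst-case order, over programs of fixed size, diameter and feasibility margin, cannot be beaten by retuning the tolerances, as long as the shift is bounded by a multiple of the slope and the directions are extreme solutions of their subproblems. Finally, if the shift parameter grows like the inverse of the smallest positive eigenvalue, the algorithm can fail to converge to the optimal value.

KEYWORDS: Semi-definite programming, simplex algorithm, rate of convergence, lower bounds, jamming

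## 1. INTRODUCTION

Lasserre [5] proposed an algorithm that moves between extreme points of a semi-definite program. Theorem 4.1 of [5] asserts its convergence, without a rate. Other simplex-type methods appear in [7], [10]. To prevent jamming, the algorithm treats all eigenvalues below a tolerance as zero and shifts its direction into the cone. This is a matrix form of Zoutendijk's device [11], and similar enlarged eigenspaces are used in [4], [6].

Rates are known for feasible direction methods with smooth constraints [8], a tight rate is known for the Frank-Wolfe method [3], and steepest-edge rules in Linear Programming (LP) have lower bounds exponential in the dimension [2]. These results do not describe the interaction of small eigenvalues, which matters even in fixed dimension. We know of no earlier rate for the algorithm of [5].

We prove the following:

- An error bound $O(k^{-1/2})$ for any fixed positive shift parameters $\alpha,\beta$, under Assumption A below (Theorem 3.2). For diagonal problems the same proof gives $O(1/k)$.
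- A matching lower bound, with matrices of orders 2 and 5, for *every* adaptive choice of tolerances that satisfies condition (2) and uses extreme directions. The program depends on $k$, but the constants of the upper bound do not (Theorem 4.1).
- A *single* program with $c=I$ on which some run has error of exact order $k^{-1/2}$ (Theorem 4.2).
- A *jamming* example. It is suggested in [5] to take the shift parameters at least proportional to the inverse of the smallest positive eigenvalue. If this is done anew at each iterate, the convergence theorem of [5] fails (Theorem 5.1).

The upper bound follows the usual pattern for feasible direction methods. The zigzags behind Theorems 4.1 and 5.1 are in the tradition of Akaike [1] and Wolfe [9].

## 2. NOTATION AND PRELIMINARIES

Throughout the paper:

- $X,Z$: the real symmetric matrices of orders $N,M$, with $\langle x,y\rangle=\mathrm{trace}(xy)$.
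- $\|u\|$, $\|u\|_1$: the maximum and the sum of the absolute values of the eigenvalues of $u$.
- $R_\tau(x)$: the orthogonal projection on the span of the eigenvectors of $x\succcurlyeq0$ with eigenvalue at most $\tau$.
- $\lambda_+(x)$: the smallest positive eigenvalue of $x$.

Given a linear map $B:X\to Z$, $b\in Z$ and $0\ne c\in X$, the program is

$$EP:\qquad \max\{\langle c,x\rangle \mid Bx+z=b,\ x,z\succcurlyeq0\}.$$

Its feasible set is $\Omega$, and a *basic solution* is an extreme point of $\Omega$. The *error* of a feasible point is the optimal value minus $\langle c,x\rangle$.

For a threshold $\tau\ge0$ and shifts $\mu,\nu\ge0$, the direction problem at $(x,z)$ is

$$P(\tau,\mu,\nu)\ \begin{cases}\max\ \langle c,u\rangle\\ B(u+\mu I)+(v+\nu I)=0\\ R_\tau(x)\,u\,R_\tau(x)\succcurlyeq0,\quad R_\tau(z)\,v\,R_\tau(z)\succcurlyeq0\\ \|u\|_1+\|v\|_1\le1.\end{cases}\tag{1}$$

The problem $P_2'(x,z,\epsilon)$ of [5] is $P(\epsilon,\alpha\epsilon,\beta\epsilon)$. Given $\alpha,\beta,\epsilon_0>0$, one *iteration* of the algorithm, from a non-optimal basic solution, is as follows.

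**Step 1.** Try $\epsilon=\epsilon_0,\epsilon_0/2,\dots$, and accept the first value for which $P(\epsilon,\alpha\epsilon,\beta\epsilon)$ is feasible with value greater than $\epsilon$. Let $(u,v)$ be an optimal solution.

**Step 2.** Move along $(u+\alpha\epsilon I,\ v+\beta\epsilon I)$ as far as $\Omega$ permits.

**Step 3.** While the current point is not basic, choose $(u,v)\neq0$ with $Bu+v=0$, $uR_0(x)=0$, $vR_0(z)=0$ and $\langle c,u\rangle\ge0$. Follow it until a positive eigenvalue vanishes.

We write $g_k$ for the error after $k$ iterations, with $g_k=0$ once an optimum is reached.

ASSUMPTION A: *The set $\Omega$ has diameter at most $\Delta$ in the norm $\|x\|_1+\|z\|_1$. It contains a point $(x^\circ,z^\circ)$ with $x^\circ,z^\circ\succcurlyeq\delta I$, where $\delta>0$. Moreover, $\mathrm{trace}(c)\ge0$.*

This holds for every strictly feasible program with finite value and $c\succ0$, which is the setting of the convergence proof in [5].

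In our examples, $x$ and $z$ are affine functions of a vector of coordinates, and the function giving $x$ is bijective. This defines $B$ and $b$. The equation in (1) then says that $(u+\mu I,v+\nu I)$ is the derivative of $(x,z)$ along some velocity vector. We denote the components of that vector by dots.

## 3. AN UPPER BOUND

LEMMA 3.1. *Let $x\succcurlyeq0$, $\tau,\mu>0$, $\|u\|\le1$ and $R_\tau(x)uR_\tau(x)\succcurlyeq0$. Then $x+t(u+\mu I)\succ0$ for $0<t\le\tau\mu/(1+\mu)$.*

*Proof.* Write a vector $w\ne0$ as $p+q$ with $p=R_\tau(x)w$. Then $w^Txw\ge\tau|q|^2$ and

$$w^Tuw\ge-2|p||q|-|q|^2\ge-\mu|p|^2-(1+1/\mu)|q|^2.$$

Hence $w^T(x+t(u+\mu I))w\ge t\mu|q|^2$. If $q=0$, this quadratic form is at least $t\mu|p|^2$. □

THEOREM 3.2. *Let A hold and let $\alpha,\beta,\epsilon_0>0$ be fixed. Every run satisfies $g_k\le Ck^{-1/2}$ for $k\ge1$, where $C$ depends only on $\alpha,\beta,\epsilon_0,N,M,c,\delta,\Delta$.*

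*Proof.* Put $m=\max(\alpha,\beta)$, $m_0=\min(\alpha,\beta)$ and $V=\|c\|\Delta$. All errors are at most $V$. Define

$$K=\max\left\{\frac{2V(1+2m\Delta)}{\delta},\ 2Vm(N+M),\ 5\Delta(1+\alpha\,\mathrm{trace}(c)),\ \frac V{\epsilon_0}\right\}.$$

Let $(x,z)$ have error $g>0$. We show that every $\epsilon\le g/K$ passes the test of Step 1. Take an optimum $(x^*,z^*)$, put $\theta=g/(2V)$, and set

$$u=\frac{(1-\theta)x^*+\theta x^\circ-x}{2\Delta}-\alpha\epsilon I,\qquad v=\frac{(1-\theta)z^*+\theta z^\circ-z}{2\Delta}-\beta\epsilon I.$$

The equation in (1) holds, and $\|u\|_1+\|v\|_1\le\frac12+\epsilon m(N+M)\le1$. With $R=R_\epsilon(x)$ we have $RxR\preccurlyeq\epsilon R$, so

$$RuR\succcurlyeq\Big(\frac{\theta\delta-\epsilon}{2\Delta}-m\epsilon\Big)R\succcurlyeq0.$$

The same argument applies to $v$. Finally, $\langle c,u\rangle\ge g/(4\Delta)-\alpha\epsilon\,\mathrm{trace}(c)>\epsilon$.

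Since $\epsilon_0\ge g/K$, the accepted $\epsilon$ is at least $g/(2K)$. By Lemma 3.1, the step size in Step 2 is at least $m_0\epsilon^2/(1+m_0\epsilon_0)$. The objective increases at a rate greater than $\epsilon$ along this step, and Step 3 does not decrease it. Therefore

$$g_{k+1}\le g_k-\gamma g_k^3,\qquad \gamma=\frac{m_0}{(1+m_0\epsilon_0)(2K)^3}.$$

While the errors are positive, this gives $g_{k+1}^{-2}\ge g_k^{-2}+2\gamma$. Hence $g_k\le(2\gamma k)^{-1/2}$. □

*Comparison with standard LP.* If $x,z,u,v$ are restricted to be diagonal, the cross term $2|p||q|$ in Lemma 3.1 is absent, and every step size $t\le\epsilon$ is feasible. The proof then gives $g_{k+1}\le g_k-g_k^2/(4K^2)$, so $g_k\le4K^2/k$. The extra factor $\epsilon$ in the matrix case comes from the coupling of a zero eigenvalue with an eigenvalue just above the threshold. The next section shows that this loss can recur at every iteration.

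## 4. LOWER BOUNDS

### 4.1. Arbitrary Tolerances

We first give the algorithm more freedom. At each iteration it may choose $\tau,\mu,\nu\ge0$ in any manner, even with knowledge of the optimum. It takes an extreme point $(u,v)$ of the optimal set of $P(\tau,\mu,\nu)$, moves as far as possible along $(u+\mu I,v+\nu I)$, and performs Step 3. We call the run *$\beta$-admissible* if, at each iteration,

$$\langle c,u\rangle>0\quad\text{and}\quad\nu\le\beta\langle c,u\rangle.\tag{2}$$

The test in Step 1 implies (2). Thus the original algorithm is $\max(\beta,1)$-admissible whenever Step 1 returns extreme solutions.

THEOREM 4.1. *Let $\beta\ge1$ and $k\ge1$. There is a program with $N=2$, $M=5$ and $c=\mathrm{diag}(\frac12,-\frac12)$, satisfying A with $\delta=1$ and $\Delta=126$, and a basic solution from which every $\beta$-admissible run of $k$ iterations has*

$$g_k\ge\frac1{64\beta\sqrt k}.$$

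*Proof.* *i) The program.* Put $a=1/(32\beta\sqrt k)$ and $\omega=4/a$. In coordinates $(h,y,s)$, let

$$x=\begin{bmatrix}3+s-h&y\\y&3+s+h\end{bmatrix},\quad H=\begin{bmatrix}h+as&y\\y&h-as\end{bmatrix},\quad W=\begin{bmatrix}\omega+s&\omega\\\omega&\omega-s\end{bmatrix},$$

$$z=\mathrm{diag}\,(I_2\otimes H+W\otimes I_2,\ 3-s).$$

Then $\langle c,x\rangle=-h$. Write

$$\xi=(y,as),\qquad r=|\xi|,\qquad\psi(s)=\sqrt{\omega^2+s^2}-\omega,\qquad f(y,s)=r+\psi(s).$$

The eigenvalues of $H$ are $h\pm r$, and those of $W$ are $-\psi$ and $2\omega+\psi$. So $\Omega$ is described by

$$h\ge f(y,s),\qquad s\le3,\qquad\sqrt{h^2+y^2}\le3+s.$$

The optimum is the origin, and the error is $h$. The point $(1,0,0)$ gives $\delta=1$. On $\Omega$ we have $|s|\le3$ and $0\le r\le h\le6$. Hence two feasible points differ in trace norm by at most $24$ in $x$ and $4\cdot24+6$ in $z$, which gives $\Delta=126$.

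Start at $y=0$, $s=1$, $h=f(0,1)\le2a$. The run stays in the part of $\Omega$ where $h\le2a$. There,

$$|s|\le2,\qquad r\le2a,\qquad|\psi'(s)|\le a/2,\qquad x\succcurlyeq\tfrac12I.$$

Every step therefore ends on the graph $h=f(y,s)$. A point of this graph with $s\ne0$ is basic, because $r$ is convex, $\psi$ is strictly convex, and $r$ is strictly convex in $y$ for fixed $s\neq0$. At such a point Step 3 does nothing.

*ii) The direction problem.* Consider an iterate with $s\ge\frac12$. The matrix $z$ has eigenvalues $0$ and $2r\le\frac18$, and all other eigenvalues of $x$ and $z$ are at least $\frac12$. The two small eigenvalues have total eigenspace $e\otimes\mathbb R^2$, where $e$ is the unit eigenvector of $W$ for $-\psi$. Put $\rho=(\dot y^2+a^2\dot s^2)^{1/2}$. The compression of $v$ to that space is $\dot H-(\nu+\psi'\dot s)I$, with eigenvalues $\dot h-\nu-\psi'\dot s\pm\rho$.

If $\tau\ge2r$, feasibility forces $\dot h\ge\nu+\psi'\dot s+a|\dot s|\ge0$. Since $\langle c,u\rangle=-\dot h$, this contradicts (2). Hence $\tau<2r$, and the semi-definite constraints in (1) reduce to

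$$\dot h-\nu\ge\nabla f\cdot(\dot y,\dot s).\tag{3}$$

Put $d=\nu-\dot h$. The eigenvalues of $u$ are $\dot s-\mu\pm(\dot h^2+\dot y^2)^{1/2}$. Those of $v$ are $-\dot s-\nu$ and the four numbers $-d\pm\rho\pm\dot s$. Thus, for $\dot s<0$,

$$\|u\|_1+\|v\|_1\ge2\mu+6|\dot s|+|\dot s+\nu|.\tag{4}$$

Equality holds on the open set $F=\{\dot h<0,\ d+\rho<-\dot s\}$. In particular, on $F$ the norm depends on $\dot s$ alone.

*iii) One iteration.* Let $t$ be the step size, $(h',y',s')$ the point reached, and $G=h-h'$ the gain. By (2), $t\nu\le\beta G$. We claim that

$$s-s'\le5\sqrt{a\beta G}+4\beta G.\tag{5}$$

If $-\dot s\le2d$, then $s-s'\le2(G+t\nu)\le4\beta G$. So assume $-\dot s>2d$.

For small $\eta>0$, the vector $(\dot h-\eta,0,\dot s)$ lies in $F$. By (4) it satisfies the norm constraint, and it has a better objective value than the chosen direction. If (3) were strict at the chosen direction, a short move towards this vector would contradict optimality. Hence (3) is an equality.

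Next, the chosen direction is not in $F$. Otherwise one could add to it small multiples of $(\partial f/\partial y,1,0)$, of either sign, and remain feasible. This is impossible, since an extreme point of the optimal set is an extreme point of the feasible set. Therefore

$$\rho\ge|\dot s|-d\ge|\dot s|/2.\tag{6}$$

Let $\xi',r'$ be the values of $\xi,r$ at the new point. Equality in (3) and convexity of $\psi$ give

$$t\nu=f(y',s')-f(y,s)-\nabla f\cdot(y'-y,\,s'-s)\ge r'-\frac{\xi\cdot\xi'}r.$$

Multiplying by $2r$, we obtain

$$|\xi'-\xi|^2-(r'-r)^2\le2rt\nu\le4a\beta G.$$

By (6), $|\xi'-\xi|\ge(s-s')/2$. Also $|r'-r|\le G+a(s-s')/2$, since $r=h-\psi$ at both points. Consequently

$$\tfrac{1-a}2(s-s')\le2\sqrt{a\beta G}+G,$$

which proves (5).

*iv) Summation.* The gains add up to at most $2a$. By (5) and the Cauchy-Schwarz inequality, the decrease of $s$ over the first $j\le k$ steps is at most

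$$5a\sqrt{2\beta k}+8a\beta\le16a\beta\sqrt k=\tfrac12.$$

By induction, each of these steps ends at a basic solution with $s\ge\frac12$, so ii) and iii) apply throughout. Finally, $g_k=h\ge as\ge a/2$. □

*Remark 4.1:* The constant of Theorem 3.2 is the same for all these programs, so the two bounds match in $k$. That constant does not involve $b$, which here has entries of order $\beta\sqrt k$. Extremality of the direction is needed only at iterates with $y=0$. Elsewhere $\partial f/\partial y\ne0$, and optimality alone excludes $F$.

### 4.2. A Fixed Program

We return to the algorithm of Section 2, and now keep the data fixed as $k\to\infty$.

THEOREM 4.2. *There is a strictly feasible program with $N=4$, $M=27$, $c=I$ and finite value that has the following property. For all $\alpha,\beta,\epsilon_0>0$, some run from some basic solution satisfies $\inf_{k\ge1}\sqrt k\,g_k>0$. In this run the objective is constant on every face in which Step 3 moves, so Step 3 only breaks ties.*

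*Proof.* *i) The program.* Use ten coordinates

$$\zeta=(s,h,p_1,q_1,r_1,p_2,q_2,r_2,y,w),$$

and let $\bar\zeta$ consist of the first nine. Put $x=I+J\zeta$, where $J:\mathbb R^{10}\to X$ is any linear bijection with $\mathrm{trace}(J\zeta)=-h$. Let $z=\mathrm{diag}(Z_0,\dots,Z_4)$, where, for $i=1,2$,

$$Z_0=\begin{bmatrix}h&s\\s&1\end{bmatrix},\quad Z_i=\begin{bmatrix}p_i&s+q_i&h\\s+q_i&r_i&0\\h&0&1\end{bmatrix},\quad Z_3=\begin{bmatrix}w&\bar\zeta^T\\\bar\zeta&I_9\end{bmatrix},$$

and $Z_4=\mathrm{diag}(1+L\zeta_2,\dots,1+L\zeta_{10})$. To define $L$, let $n_l$ be the sum of the trace norms of the derivatives of $x,Z_0,\dots,Z_3$ with respect to $\zeta_l$. Put $n=n_1\ge1$ and $L=2+\max_l n_l$. The triangle inequality gives

$$\|\dot x\|_1+\|\dot z\|_1\ge n|\dot s|+\sum_{l\ge2}|\dot\zeta_l|.\tag{7}$$

The origin is optimal, and the error is $h$. For a strictly feasible point, give $h,p_i,r_i,w$ a common small positive value and set the other coordinates to zero.

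The block $Z_i$, $i=1,2$, has Schur complement

$$T_i=\begin{bmatrix}p_i-h^2&s+q_i\\s+q_i&r_i\end{bmatrix}.$$

Set $\sigma=2n(1+4\alpha+\beta)$ and $\rho=2\sigma$. For $\{i,j\}=\{1,2\}$, call a point with $h>0$ *of type $i$* if

$$s=\sigma h,\quad y=0,\quad w=|\bar\zeta|^2,\quad T_i=\begin{bmatrix}0&0\\0&\rho h\end{bmatrix},\quad T_j=8n^2\rho h\begin{bmatrix}\theta^2&\theta\\\theta&1\end{bmatrix}$$

for some $|\theta|\le4n\beta\rho h$.

From now on, $h\le\epsilon_0$ is sufficiently small, and constants in $O(\cdot)$ depend only on $\alpha$, $\beta$ and the program. A point of type $i$ has $\zeta=O(h)$ and is feasible. It is basic because it is an extreme point of $\{w\ge|\bar\zeta|^2\}$. We show that one iteration can lead from it to a point of type $j$ with error $h-O(h^3)$.

*ii) Step 1.* Write $\nu=\beta\epsilon$. The smaller eigenvalue of $Z_0$ lies in $(0,h]$. Its eigenvector is $(1,-\tilde s)$, where $\tilde s=\sigma h+O(h^2)$. So for every $\epsilon\ge h$, feasibility in (1) implies

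$$\dot h\ge2\tilde s\dot s+\nu(1+\tilde s^2).\tag{8}$$

Also $2|\dot s|\le\|v\|_1\le1$. Hence $\langle c,u\rangle=-\dot h-4\alpha\epsilon\le\tilde s\le\rho h$, and every $\epsilon\ge\rho h$ is rejected.

Let $h\le\epsilon<\rho h$. By interlacing, the positive eigenvalues of $Z_i$ are at least $\rho h$, and those of $Z_j$ are at least $8n^2\rho h$. Thus each of $Z_0,\dots,Z_3$ has exactly one eigenvalue at most $\epsilon$, while $x$ and $Z_4$ have none. Each of the four eigenvectors is the first coordinate vector of its block, up to $O(h)$. The semi-definite constraints are therefore four scalar inequalities, which successively bound $\dot h,\dot p_1,\dot p_2,\dot w$ from below.

Given $\dot s$, make these four inequalities equalities and set the remaining velocities to zero. For $|\dot s|\le1$, this gives $\|u\|_1+\|v\|_1=n|\dot s|+O(h)$. Hence there is a feasible direction with $\dot s=-1/n+O(h)$ and value

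$$2\sigma h/n-(4\alpha+\beta)\epsilon+O(h^2).$$

This exceeds $\epsilon$ when $h\le\epsilon<2h$. One of the trial values lies in that interval, so the accepted $\epsilon$ belongs to $[h,\rho h)$.

By (8), an optimal direction has $\dot s$ no larger than that of the feasible direction just constructed. Together with (7), this yields

$$\dot s=-1/n+O(h),\qquad\dot\zeta_l=O(h)\quad(l\ge2).\tag{9}$$

Without the norm constraint the direction problem is unbounded, as one sees by letting $\dot s\to-\infty$. By convexity, every optimal solution has norm exactly one.

The constraint from $Z_i$ reads $\dot p_i-2h\dot h\ge\nu(1+h^2)$. We claim that it is an equality at every optimum. If not, decrease $\dot p_i$ slightly. The objective does not change. The only other scalar inequality affected is that of $Z_3$,

$$\dot w-2\bar\zeta\cdot\dot{\bar\zeta}\ge\nu(1+|\bar\zeta|^2),$$

and it remains true because $p_i\ge0$. The entry $L\dot p_i-\nu$ of $v$ is positive, since $\dot p_i\ge\nu-O(h^2)$ and $\nu\ge\beta h$. As $L>\max_ln_l$, the norm strictly decreases, a contradiction.

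*iii) Step 2.* Put $\gamma=\dot s+\dot q_i=-1/n+O(h)$. After a step of size $t$,

$$T_i=\begin{bmatrix}t\nu(1+h^2)-t^2\dot h^2&t\gamma\\t\gamma&\rho h+t\dot r_i\end{bmatrix}.$$

Let $\bar t=2n^2\rho h\nu=O(h^2)$. By (9), the diagonal entries are positive for $0<t\le\bar t$. The determinant is positive for small $t>0$ and negative at $\bar t$.

Apply Lemma 3.1 to $Z_0,Z_j,Z_3$, with threshold $4n^2\rho h$ and shift $\nu\le1$. These blocks are positive definite for $0<t\le\bar t$. So are $x$ and $Z_4$, which stay close to the identity.

Step 2 therefore stops at some $t\in(0,\bar t)$ at which only $Z_i$ is singular. The new error satisfies $h'=h-O(h^3)$ and $h/2\le h'<h$. The kernel of $Z_i$ is spanned by $(1,-\theta',-h')$, where

$$|\theta'|=\frac{\nu(1+h^2)-t\dot h^2}{|\gamma|}\le2n\nu\le4n\beta\rho h'.$$

*iv) Step 3.* Preserving this kernel vector forces $h=h'$, by the last row of $Z_i$. So the objective is constant on the current face.

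The point of type $j$ with parameters $h',\theta'$ has the same kernel vector in $Z_i$. The direction towards it is thus allowed in Step 3. New zero eigenvalues first appear on arrival, in $Z_j$ and $Z_3$. Step 3 ends there, since that point is basic.

Repeating this construction gives $g_{k+1}\ge g_k-Cg_k^3$ for a constant $C$. If $g_0$ is small, then $g_{k+1}^{-2}\le g_k^{-2}+3C$, and so $g_k\ge(g_0^{-2}+3Ck)^{-1/2}$. □

## 5. JAMMING

Theorem 3.2 allows any fixed $\alpha,\beta>0$. The choice suggested in [5] is $\alpha\ge\|\Lambda(x)^{-1}\|\,\|u\|^2$, and likewise for $\beta$, where $\Lambda(x)$ is the diagonal matrix of positive eigenvalues of $x$. Since $u$ and $v$ have norm at most one, a natural way to enforce this is to take $\alpha_k=1/\lambda_+(x_k)$ and $\beta_k=1/\lambda_+(z_k)$ at the $k$-th iterate. Such a choice can keep $\epsilon$ below every positive eigenvalue, which disables the safeguard.

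THEOREM 5.1. *Let $\kappa,\epsilon_0>0$. There are a strictly feasible program with $N=2$, $M=7$, $c=I$ and finite value, and a basic solution, from which every run whose parameters satisfy*

$$\beta_k\ge\kappa/\lambda_+(z_k),\qquad0<\alpha_k\le\beta_k\tag{10}$$

*has $\inf_kg_k>0$. For $\kappa=1$, this includes the choice $\alpha_k=1/\lambda_+(x_k)$, $\beta_k=1/\lambda_+(z_k)$.*

*Proof.* Put $a=\min(\kappa/3,1/10)$. In coordinates $(h,y,s)$, let

$$x=\Big(1-\frac h2\Big)I+\begin{bmatrix}y&s\\s&-y\end{bmatrix},\qquad Z_\pm=\begin{bmatrix}h+as\mp ay&y&s\\y&1&0\\s&0&1\end{bmatrix},$$

and $z=\mathrm{diag}(Z_+,Z_-,1-15s)$. The objective is $2-h$, and $Z_\pm\succcurlyeq0$ means

$$\phi_\pm:=h+as\mp ay-y^2-s^2\ge0.$$

The point $(\frac12,0,0)$ is strictly feasible, and the optimum is $(-a^2/4,0,a/2)$.

Let $h_0=\min(a^2/1000,\epsilon_0)$, and let $\Omega_0$ be the part of $\Omega$ where $s\le0$ and $h\le h_0$. On $\Omega_0$ we have $a(|y|+|s|)\le h$. So the error there is at least $a^2/4$, and

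$$|y|+|s|\le a/1000,\qquad x\succcurlyeq\tfrac12I,\qquad1-15s\ge1.$$

Let $S$ be the nonempty set of points of $\Omega_0$ at which exactly one of $\phi_+,\phi_-$ vanishes. These points are basic, by strict convexity of $y^2+s^2$. It suffices to show that an iteration leads from $S$ to $S$.

By the symmetry $y\mapsto-y$, assume $\phi_+=0<\phi_-=2ay$. Then $\lambda:=\lambda_+(z)\le\phi_-\le2h_0$. Hence (10) gives $\beta_k\ge2$ and $\beta_k\epsilon_0\ge a$. In particular $1/\lambda_+(x)\le2\le\beta_k$, which justifies the last sentence of the theorem.

Write $\mu=\alpha_k\epsilon$ and $\nu=\beta_k\epsilon$, so that $\mu,\epsilon\le\nu$ and $\langle c,u\rangle=-\dot h-2\mu$. The norm constraint gives $\dot y^2+\dot s^2\le1$. For every $\epsilon$, the kernel vector $(1,-y,-s)$ of $Z_+$ imposes

$$\dot\phi_+=\dot h+(a-2s)\dot s-(a+2y)\dot y\ge\nu(1+y^2+s^2).\tag{11}$$

*i) The accepted shift satisfies $a/200<\nu<3a$.* Acceptance implies $\dot h<0$, and then (11) gives $\nu<3a$. Whenever $\nu<3a$, we have $\epsilon<3a\lambda/\kappa\le\lambda$, so (11) is the only semi-definite constraint.

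If $\nu\le a/100$, the velocity $(-a/20,-1/10,0)$ satisfies (11). It has $\|u\|_1+\|v\|_1\le0.6+0.3a+7\nu<1$ and value $a/20-2\mu>\epsilon$. Some trial value has $a/200<\nu\le a/100$, which proves the claim.

*ii) Every optimal direction at the accepted $\epsilon$ has $\dot s\le0$.* If $\dot s>0$, subtract $\dot s\,(a/2,2,1)$ from the velocity. The objective strictly increases. The left side of (11) changes by $\dot s(a/2+2s+4y)\ge0$. The norms of $u$ and of the first two blocks of $v$ increase in total by at most $(6\sqrt5+7a)\dot s<15\dot s$. The absolute value of the last entry of $v$ decreases by $15\dot s$. The new direction is therefore feasible, a contradiction.

*iii) The next iterate lies in $S$.* The step size $t$ is positive by Lemma 3.1. Since $\dot h<0$ and $\dot s\le0$, the step stays in $\Omega_0$. Hence $t(\dot y^2+\dot s^2)^{1/2}\le a/500$. At its endpoint,

$$\phi_+\ge t\nu-t^2(\dot y^2+\dot s^2)\ge t(a/200-a/500)>0.$$

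The step must therefore end with $\phi_-=0$. The endpoint belongs to $S$, and Step 3 does nothing. □

## 6. CONCLUSION

Under Assumption A and with fixed shift parameters, the convergence theorem of [5] can be strengthened to the rate $k^{-1/2}$, and to no better rate. The parameters need not be large, and enlarging them as eigenvalues shrink can destroy convergence. We have not decided whether shifts that violate (2) can improve the uniform rate, or whether a well-chosen rule for ties gives a better asymptotic rate on each fixed program.
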